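\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[square,comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}

\title{\sffamily\LARGE\bfseries An elementary proof of the empirical variance bound for functions with weak interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Maurer and Pontil on estimating the variance of a function of $n$ independent variables from $n+1$ observations. The proof uses no concentration inequality and no moment generating function, only the Cauchy-Schwarz and triangle inequalities and $\ln u\leq u-1$. It treats both tails at once and improves the constants.
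\end{abstract}

\section{Introduction\label{sec:intro}}

To judge the accuracy of a statistic one needs some knowledge of its variance, and usually this knowledge has to come from the data. For the mean of $n$ independent and identically distributed (iid) observations in $[0,1]$ the sample variance serves this purpose. With probability at least $1-\delta$ its square root is within $\sqrt{2\ln(2/\delta)/(n-1)}$ of the standard deviation of one observation \citep{MP09}. Estimates of this kind lead to empirical versions of Bernstein's inequality \citep{Audibert,MP09}.

\citet{MP18} found a corresponding result for nonlinear statistics $f:\X^{n}\rightarrow\mathbb{R}$. It is expressed through the partial differences
\[
D_{y,y'}^{k}f(\bx)=f(S_{y}^{k}\bx)-f(S_{y'}^{k}\bx),
\]
where $S_{y}^{k}\bx$ is the vector $\bx$ with $y$ in place of its $k$-th component.

\begin{definition}
For bounded $f:\X^{n}\rightarrow\mathbb{R}$ let
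\begin{align*}
M(f)&=\max_{k}\sup_{\bx,y,y'}\left|D_{y,y'}^{k}f(\bx)\right|,\\
J(f)&=n\max_{k\neq l}\sup_{\bx,y,y',z,z'}\left|D_{z,z'}^{l}D_{y,y'}^{k}f(\bx)\right|.
\end{align*}
When $nM(f)\leq a$ and $nJ(f)\leq b$, the function is said to have $(a,b)$-weak interactions.
\end{definition}

Their main theorem concerns an unbiased estimator $v_{f}$ of the Efron-Stein upper bound on the variance. It states that $\sqrt{v_{f}}$ differs from the square root of that bound by at most
\begin{equation}
\sqrt{\left(2M(f)^{2}+8J(f)^{2}\right)\ln(2/\delta)}\label{eq:old}
\end{equation}
with probability at least $1-\delta$, with $1/\delta$ in place of $2/\delta$ for each side separately. The only earlier proof we know is the original one. It derives a self-bounding condition for $v_{f}$ by estimating sums over three indices at coordinatewise minimizers. It then invokes two tail bounds obtained by the entropy method \citep{Maurer06}, and solves each of them for the square root.

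In this note we prove the theorem from first principles, with the smaller quantity
\[
\left(M(f)+J(f)\right)\sqrt{\ln(2/\delta)}
\]
in place of (\ref{eq:old}). The estimator is a sum of squares. We bound how far conditioning on an event can move the root mean square of a \emph{single} term, and the Euclidean triangle inequality then takes care of the sum. The partial differences of $v_{f}$ itself are never computed.

Three familiar ideas enter. Proving concentration by conditioning on the exceptional event, and distributing the relative entropy over the coordinates, is the method of \citet{Marton}. Comparing expectations through Cauchy-Schwarz and the Hellinger distance is standard \citep[see for example][]{Law,Foster}. Arranging the terms of a U-statistic in groups with disjoint indices goes back to \citet{Hoeffding}. What we add is their combination in Lemma \ref{lem:main} and its application to $v_{f}$. Other estimators have been studied since 2018, by \citet{MTR} for the variance of a bounded observation and by \citet{Laha} for symmetric functions with bounded first and second differences.

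Section \ref{sec:bounds} states the theorem and its consequences. As a complement it also gives the normal approximation bound of \citet{MP18}, which has a short proof by a known technique. Section \ref{sec:examples} discusses examples and shows that the coefficient of $M(f)$ is optimal. The proofs and a table of notation are in the appendix.

\section{Bounds for weak interactions\label{sec:bounds}}

We state the results in terms of $M$ and $J$ first, and then read off what they say about weak interactions.

\subsection{Notation and known inequalities\label{sec:notation}}

Throughout $n\geq2$, and $X_{1},X_{2},\dots$ are independent random variables in a measurable space $\X$. We write $\mathcal{A}_{n}$ for the bounded measurable real functions on $\X^{n}$, and $E[f]$ and $\sigma^{2}(f)$ for the mean and variance of $f(\bX)=f(X_{1},\dots,X_{n})$. With $Y$ and $Y'$ independent copies of $X_{k}$ put
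\[
\sigma_{k}^{2}(f)(\bx)=\frac{1}{2}E\left[\left(D_{Y,Y'}^{k}f(\bx)\right)^{2}\right]
\quad\text{and}\quad
\Sigma^{2}(f)=\sum_{k=1}^{n}\sigma_{k}^{2}(f).
\]
Being the variance of a variable with range at most $M(f)$, $\sigma_{k}^{2}(f)$ is at most $M(f)^{2}/4$.

Two known facts explain the interest in $E[\Sigma^{2}(f)]$. Neither is used in the proof of the main theorem. The first is
\begin{equation}
\sigma^{2}(f)\leq E\left[\Sigma^{2}(f)\right]\leq\sigma^{2}(f)+J(f)^{2}/4.\label{eq:ES}
\end{equation}
The left inequality is that of \citet{Efron} and \citet{Steele}. For the right one see \citet{Houdre} and \citet{Maurer19}. The second fact is the Bernstein inequality of \citet{Maurer19}: for $f\in\mathcal{A}_{n}$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
f(\bX)-E[f]\leq\sqrt{2E\left[\Sigma^{2}(f)\right]\ln(1/\delta)}+\left(2M(f)/3+J(f)\right)\ln(1/\delta).\label{eq:Bernstein}
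\end{equation}

\subsection{Variance estimation\label{sec:variance}}

Let $S_{-}^{j}\bx$ be the vector $\bx$ with its $j$-th component removed. For $f\in\mathcal{A}_{n}$ and $\bx\in\X^{n+1}$ the estimator of \citet{MP18} is
\[
v_{f}(\bx)=\frac{1}{2(n+1)}\sum_{j=1}^{n+1}\sum_{i:i\neq j}\left(f(S_{-}^{j}\bx)-f(S_{-}^{j}S_{x_{j}}^{i}\bx)\right)^{2}.
\]

\begin{theorem}\label{thm:main}
Suppose that $X_{1},\dots,X_{n+1}$ are iid, $f\in\mathcal{A}_{n}$ and $\delta\in(0,1)$. Then with probability at least $1-\delta$
\[
\left|\sqrt{v_{f}(\bX)}-\sqrt{E\left[\Sigma^{2}(f)\right]}\right|\leq\left(M(f)+J(f)\right)\sqrt{\ln(2/\delta)}.
\]
Each of the two one-sided inequalities holds with $\ln(1/\delta)$ in place of $\ln(2/\delta)$.
\end{theorem}

Since $(M+J)^{2}\leq2M^{2}+2J^{2}$, this contains Theorem 2 of \citet{MP18}, including its one-sided form. As there, $f$ need not be symmetric.

The proof is in Section \ref{sec:proofmain}. It shows that for every event $A$ of positive probability
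\begin{equation}
\left|\sqrt{E[v_{f}\,|\,A]}-\sqrt{E[v_{f}]}\right|\leq\left(M(f)+J(f)\right)\sqrt{\ln(1/\Pr A)},\label{eq:key}
\end{equation}
and then takes for $A$ the event that the estimate fails. Combining the theorem with (\ref{eq:ES}) gives a confidence interval for the standard deviation.

\begin{corollary}\label{cor:variance}
If in Theorem \ref{thm:main} the function $f$ has $(a,b)$-weak interactions, then with probability at least $1-\delta$
\[
-\frac{b}{2n}-\frac{a+b}{n}\sqrt{\ln(2/\delta)}\leq\sigma(f)-\sqrt{v_{f}(\bX)}\leq\frac{a+b}{n}\sqrt{\ln(2/\delta)}.
\]
\end{corollary}

\subsection{Normal approximation\label{sec:normal}}

For $\sigma(f)>0$ let $W=(f(\bX)-E[f])/\sigma(f)$, and let $Z$ be standard normal. Denote by $d_{\mathcal{N}}(f(\bX))$ the supremum of $|E[\psi(W)]-E[\psi(Z)]|$ over all $1$-Lipschitz functions $\psi$. Here the $X_{i}$ may have different distributions.

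\begin{theorem}\label{thm:normal}
If $f\in\mathcal{A}_{n}$ and $\sigma(f)>0$, then
\[
d_{\mathcal{N}}(f(\bX))\leq\frac{\sqrt{n}\,M(f)\left(M(f)+J(f)\right)}{\sigma^{2}(f)}+\frac{nM(f)^{3}}{4\sigma^{3}(f)}.
\]
\end{theorem}

\citet{MP18} deduce this, with $2$ in place of $4$, from a theorem of \citet{Chatterjee} involving a sum over all subsets of the coordinates. The proof in Section \ref{sec:proofnormal} applies Stein's method to the martingale decomposition of $f$ instead. That approach is due to \citet{Decreusefond} and \citet{Dung}, and we only insert the bounds in terms of $M$ and $J$.

\subsection{An empirical Bernstein bound}

Apply (\ref{eq:Bernstein}) and the one-sided form of Theorem \ref{thm:main}, each with $\delta/2$. A union bound gives the following.

\begin{corollary}
If the $X_{i}$ are iid, $f\in\mathcal{A}_{n}$ has $(a,b)$-weak interactions and $\delta\in(0,1)$, then with probability at least $1-\delta$
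\[
f(\bX)-E[f]\leq\sqrt{2v_{f}(\bX)\ln(2/\delta)}+\left(\left(\tfrac{2}{3}+\sqrt{2}\right)a+\left(1+\sqrt{2}\right)b\right)\frac{\ln(2/\delta)}{n}.
\]
\end{corollary}

The corresponding coefficient in \citet{MP18} is $8a/3+5b$.

\section{Examples\label{sec:examples}}

\subsection{The sample mean}

Let $\X=[0,1]$ and $f(\bx)=(x_{1}+\dots+x_{n})/n$. Then $M(f)=1/n$ and $J(f)=0$, and $nv_{f}$ is the sample variance of $n+1$ observations. So Theorem \ref{thm:main} removes a factor $\sqrt{2}$ from the bound of \citet{MP09} quoted in the introduction.

No further constant factor can be removed. Suppose the one-sided bounds held with $CM(f)$ in place of $M(f)$. For Bernoulli variables with mean $p\in(0,1)$ we have $E[\Sigma^{2}(f)]=p(1-p)/n$, while $v_{f}(\bX)=0$ with probability greater than $\delta=(1-p)^{n+1}$. Hence
\[
\frac{p(1-p)}{n}\leq\frac{C^{2}(n+1)}{n^{2}}\ln\frac{1}{1-p}.
\]
Letting $p\rightarrow0$ gives $C^{2}\geq n/(n+1)$, so no $C<1$ works for all $n$.

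The example also shows that one step of the original proof, in its arXiv version, needs repair. It is asserted there that
\[
v_{f}(\bx)-\inf_{y}v_{f}(S_{y}^{k}\bx)\leq M(f)^{2}/2+M(f)J(f).
\]
For $\bx=(1,0,\dots,0)$ and $k=1$ the left side is $1/(n(n+1))$ and the right side is only $1/(2n^{2})$. The reason is that the terms of $v_{f}$ in which $x_{k}$ is deleted still depend on $x_{k}$ through the substitution. Our argument does not use this estimate, and it confirms the theorem as originally stated.

\subsection{V- and L-statistics}

\citet{MP18} show that a V-statistic of order $m$ with kernels in $[-1,1]$ has $(2m,4m(m-1))$-weak interactions. For $m=2$ the coefficient $a+b$ in Corollary \ref{cor:variance} is $12$, where (\ref{eq:old}) gives more than $23$. For an L-statistic on $[0,1]^{n}$ with Lipschitz weight function $F$, their parameters give the coefficient $\|F\|_{\infty}+\|F\|_{Lip}$.

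\section{Summary and open questions}

The concentration of $\sqrt{v_{f}}$ follows from an elementary estimate for its individual terms, with an optimal coefficient for $M(f)$. What is the best coefficient for $J(f)$? Can $J(f)$ be replaced by a distribution-dependent measure of interaction, as is possible in the Bernstein inequality of \citet{Maurer19}?

\section{Appendix}

The two proofs below are independent of each other. We abbreviate $M=M(f)$ and $J=J(f)$. Events and random variables are taken on the product space of the independent variables in question.

\subsection{Proof of the variance bound\label{sec:proofmain}}

In the following lemma it is essential that the numbers $d_{k}$ do not depend on $h$.

\begin{lemma}\label{lem:main}
Let $Y_{1},\dots,Y_{m}$ be independent, with values in arbitrary measurable spaces, and let $A$ be an event with $\Pr A>0$. There are numbers $d_{1},\dots,d_{m}\geq0$ with $\sum_{k}d_{k}^{2}\leq\ln(1/\Pr A)$ and the following property. If $h\geq0$ is bounded and measurable, and for each $k$ it changes by at most $c_{k}$ when only its $k$-th argument is modified, then
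\[
\left|\sqrt{E[h^{2}\,|\,A]}-\sqrt{E[h^{2}]}\right|\leq\sum_{k=1}^{m}c_{k}d_{k}.
\]
\end{lemma}

\begin{proof}
Define
\[
q_{k}=\frac{\Pr(A\,|\,Y_{1},\dots,Y_{k})}{\Pr A}
\quad\text{and}\quad
d_{k}^{2}=E\left[\left(\sqrt{q_{k}}-\sqrt{q_{k-1}}\right)^{2}\right].
\]
Then $q_{0}=1$ and $q_{m}=1_{A}/\Pr A$. Also $q_{k}$ is the density of the law of $(Y_{1},\dots,Y_{k})$ given $A$ with respect to its unconditional law. In particular $E[q_{k}]=1$, and $q_{k}>0$ almost surely on $A$. Since $2-2\sqrt{u}\leq-\ln u$,
\begin{align*}
\sum_{k}d_{k}^{2}
&=\sum_{k}\left(2-2E\left[\sqrt{q_{k-1}q_{k}}\right]\right)
=E\left[\sum_{k}\left(2-2\sqrt{\frac{q_{k-1}}{q_{k}}}\right)\,\middle|\,A\right]\\
&\leq E\left[\sum_{k}\ln\frac{q_{k}}{q_{k-1}}\,\middle|\,A\right]
=E[\ln q_{m}\,|\,A]=\ln(1/\Pr A).
\end{align*}

Now let $s_{k}=\sqrt{E[h^{2}q_{k}]}$. As $s_{0}=\sqrt{E[h^{2}]}$ and $s_{m}=\sqrt{E[h^{2}\,|\,A]}$, it is enough to show that $|s_{k}-s_{k-1}|\leq c_{k}d_{k}$.

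Let $\alpha$ be the essential infimum of $h$ over its $k$-th argument, which is a measurable function of the other arguments by Fubini's theorem. Put $\beta=\alpha+c_{k}$. Almost surely $0\leq\alpha\leq h\leq\beta$, so $h^{2}$ and $\alpha\beta$ both lie in the interval $[\alpha h,\beta h]$. Therefore\footnote{This is a rearrangement of $(h^{2}-\alpha^{2})(\beta^{2}-h^{2})\geq0$, the inequality behind the variance bound of \citet{Bhatia}.}
\[
\left|h^{2}-\alpha\beta\right|\leq c_{k}h.
\]
By independence, integrating $q_{k}$ over $Y_{k}$ gives $q_{k-1}$. As $\alpha\beta$ does not depend on $Y_{k}$, we get $E[\alpha\beta(q_{k}-q_{k-1})]=0$. Thus, with Cauchy-Schwarz in the last step,
\begin{align*}
\left|s_{k}^{2}-s_{k-1}^{2}\right|
&=\left|E\left[(h^{2}-\alpha\beta)(q_{k}-q_{k-1})\right]\right|\\
&\leq c_{k}E\left[\left(h\sqrt{q_{k}}+h\sqrt{q_{k-1}}\right)\left|\sqrt{q_{k}}-\sqrt{q_{k-1}}\right|\right]\\
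&\leq c_{k}(s_{k}+s_{k-1})d_{k}.
\end{align*}
Divide by $s_{k}+s_{k-1}$. If this sum is zero there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The terms.} For $i\neq j$ the component $x_{i}$ occupies position $k$ in $S_{-}^{j}\bx$, where $k=i$ if $i<j$ and $k=i-1$ if $i>j$. With this $k$,
\[
v_{f}=\frac{1}{2(n+1)}\sum_{i\neq j}h_{ij}^{2},
\quad\text{where}\quad
h_{ij}(\bx)=\left|D_{x_{i},x_{j}}^{k}f(S_{-}^{j}\bx)\right|
\]
and the sum is over ordered pairs. By the definitions of $M$ and $J$ we have $0\leq h_{ij}\leq M$, and modifying one $x_{l}$ with $l\notin\{i,j\}$ changes $h_{ij}$ by at most $J/n$. Since the variables are iid, $E[h_{ij}^{2}]=2E[\sigma_{k}^{2}(f)]$. For each fixed $j$ the position $k$ runs through $1,\dots,n$, so
\[
E[v_{f}]=E\left[\Sigma^{2}(f)\right].
\]

\emph{One term under conditioning.} Fix an event $A$ with $\Pr A>0$ and put $L=\ln(1/\Pr A)$. For each residue $r$ modulo $n+1$, the sets $\{i,r-i\}$ partition the indices (taken modulo $n+1$) into blocks of size one or two. Every pair $\{i,j\}$ is a block of exactly one of these $n+1$ partitions, the one with $r\equiv i+j$.

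Apply Lemma \ref{lem:main} to each partition, regarding the variables in a block as one variable. Let $d_{ij}=d_{ji}$ be the number which it attaches to the block $\{i,j\}$. For each partition the squares of these numbers sum to at most $L$, so
\begin{equation}
\sum_{i\neq j}d_{ij}^{2}\leq2(n+1)L.\label{eq:budget}
\end{equation}
In the partition containing $\{i,j\}$, modifying that block changes $h_{ij}$ by at most $M$, and modifying any other block $B$ changes it by at most $|B|J/n$. These other blocks satisfy $\sum_{B}|B|^{2}\leq2\sum_{B}|B|\leq2n$. The lemma and Cauchy-Schwarz give
\begin{equation}
\left|\sqrt{E[h_{ij}^{2}\,|\,A]}-\sqrt{E[h_{ij}^{2}]}\right|\leq Md_{ij}+J\sqrt{2L/n}.\label{eq:term}
\end{equation}

\emph{The sum.} On arrays $(u_{ij})_{i\neq j}$ use the Euclidean norm given by
\[
\|u\|^{2}=\frac{1}{2(n+1)}\sum_{i\neq j}u_{ij}^{2}.
\]
The two arrays of square roots on the left of (\ref{eq:term}) have norms $\sqrt{E[v_{f}\,|\,A]}$ and $\sqrt{E[v_{f}]}$. The array $(d_{ij})$ has norm at most $\sqrt{L}$ by (\ref{eq:budget}), and the array of ones has norm $\sqrt{n/2}$. By the triangle inequality
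\[
\left|\sqrt{E[v_{f}\,|\,A]}-\sqrt{E[v_{f}]}\right|\leq M\sqrt{L}+J\sqrt{2L/n}\sqrt{n/2}=(M+J)\sqrt{L},
\]
which is (\ref{eq:key}).

Finally let $t=(M+J)\sqrt{\ln(1/\delta)}$, and let $A$ be either of the events
\[
\left\{\sqrt{v_{f}}>\sqrt{E[v_{f}]}+t\right\}
\quad\text{or}\quad
\left\{\sqrt{v_{f}}<\sqrt{E[v_{f}]}-t\right\}.
\]
If $\Pr A>0$, the inequality defining $A$ also holds with $E[v_{f}\,|\,A]$ in place of $v_{f}$ on its left side. Then (\ref{eq:key}) gives $t<(M+J)\sqrt{\ln(1/\Pr A)}$, whence $\Pr A<\delta$. This proves both one-sided bounds, and using each with $\delta/2$ proves the two-sided one.
\end{proof}

\subsection{Proof of the normal approximation bound\label{sec:proofnormal}}

We use Stein's lemma in the following form \citep[Lemma 2.4]{Chen}. For every $1$-Lipschitz $\psi$ the equation $\varphi'(w)-w\varphi(w)=\psi(w)-E[\psi(Z)]$ has a solution for which $|\varphi'|\leq1$ and $\varphi'$ is $2$-Lipschitz.

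\begin{proof}[Proof of Theorem \ref{thm:normal}]
After shifting and scaling we may assume $E[f]=0$ and $\sigma(f)=1$. Let $E_{k}$ denote integration over the $k$-th variable, and put
\[
g_{k}=f-E_{k}f,\qquad m_{k}=E_{k+1}\cdots E_{n}g_{k},\qquad T=\sum_{k=1}^{n}m_{k}g_{k}.
\]
Then $f=\sum_{k}m_{k}$ and $E_{k}m_{k}=0$. As $f-g_{k}$ does not depend on $x_{k}$, every continuous $\varphi$ satisfies
\[
E[f\varphi(f)]=\sum_{k}E\left[m_{k}\left(\varphi(f)-\varphi(f-g_{k})\right)\right].
\]
The choice $\varphi(w)=w$ shows that $E[T]=1$. For the solution of Stein's equation, $\varphi(f)-\varphi(f-g_{k})$ differs from $\varphi'(f)g_{k}$ by at most $g_{k}^{2}$. Since $|m_{k}|\leq M$ and $E[g_{k}^{2}]=E[\sigma_{k}^{2}(f)]\leq M^{2}/4$,
\[
\left|E[\varphi'(f)-f\varphi(f)]\right|\leq E|1-T|+\sum_{k}E\left[|m_{k}|g_{k}^{2}\right]\leq\sigma(T)+\frac{nM^{3}}{4}.
\]
Both $g_{k}$ and $m_{k}$ are averages of differences $D_{x_{k},y}^{k}f$. So they are bounded by $M$ in absolute value, and they change by at most $M$ with $x_{k}$ and by at most $J/n$ with any other argument. It follows that $M(T)\leq2M(M+J)$. The left inequality in (\ref{eq:ES}) gives $\sigma(T)\leq\sqrt{n}\,M(T)/2\leq\sqrt{n}\,M(M+J)$, and the supremum over $\psi$ gives the result.
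\end{proof}

\subsection{Table of notation}

\begin{tabular}{|l|l|l|}
\hline
Symbol & Meaning & Section\\
\hline\hline
$S_{y}^{k}$, $D_{y,y'}^{k}$ & substitution and difference in argument $k$ & \ref{sec:intro}\\
$M(f)$, $J(f)$ & sizes of first and mixed second differences & \ref{sec:intro}\\
$\mathcal{A}_{n}$ & bounded measurable functions on $\X^{n}$ & \ref{sec:notation}\\
$\sigma_{k}^{2}(f)$, $\Sigma^{2}(f)$ & variance in argument $k$, and the sum over $k$ & \ref{sec:notation}\\
$S_{-}^{j}$ & removal of component $j$ & \ref{sec:variance}\\
$v_{f}$ & estimator of $E[\Sigma^{2}(f)]$ & \ref{sec:variance}\\
$d_{\mathcal{N}}$ & Wasserstein distance to the normal law & \ref{sec:normal}\\
$q_{k}$, $d_{k}$ & densities given $A$, and their Hellinger increments & \ref{sec:proofmain}\\
$h_{ij}$ & absolute differences appearing in $v_{f}$ & \ref{sec:proofmain}\\
\hline
\end{tabular}

\end{document}
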